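\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Ising Detection Thresholds from Covariances Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62G10, 62C20, 82B20}
\keywords{Ising model, scan test, sharp constants, correlation inequalities}

\begin{document}

\begin{abstract}
Bhattacharya, Mukherjee and Ray found the sharp constants for detecting a structured external field in ferromagnetic Ising models on the complete graph, on dense random graphs and on lattices. We give one short proof for all three families. If a block of $s$ spins has variance $(v+o(1))s$ in every weak field, and distinct blocks are weakly correlated, then the threshold for $N$ candidate blocks is $\sqrt{2\log N/(vs)}$. The lower bound uses a moment of order $1+\theta$ of the likelihood ratio and needs no truncation. The variances are computed from the FKG and GHS inequalities. On the lattice the constant is $\sqrt{2/\chi}$, where $\chi$ is the susceptibility; this corrects the printed statement.
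\end{abstract}

\maketitle

\section{Introduction}

Suppose that we observe one configuration $X\in\{\pm1\}^n$ of the ferromagnetic Ising model
\begin{equation}\label{eq:model}
\P_\mu(X=x)\ \propto\ \exp\Big(\frac\beta2\,x^\top Qx+(b+\mu)^\top x\Big).
\end{equation}
Here $\beta\ge0$ is fixed, and $Q$ is symmetric with nonnegative entries and zero diagonal. The background field $b\in\mathbb R_+^n$ is zero unless we say otherwise. Only the field $\mu$ is unknown. Given a class $\cC_s$ of sets of $s$ sites and a strength $A>0$, the problem is to test
\begin{equation}\label{eq:hyp}
H_0:\mu=0\quad\text{against}\quad
H_1:\mu\in\Xi(\cC_s,A):=\Big\{\mu\ge0:\ \supp\mu\in\cC_s,\ \min_{i\in\supp\mu}\mu_i\ge A\Big\}.
\end{equation}

For independent observations, scanning over a net of $\cC_s$ is known to attain the sharp constant for many geometric classes \cite{ADH,ACD}. Stationary Gaussian noise is treated in \cite{EMPW}. For Ising models, the rates of detection were found in \cite{MMY} for unstructured signals and in \cite{DMMY} for structured ones. The sharp constants for \eqref{eq:hyp} are due to Bhattacharya, Mukherjee and Ray \cite{BMR}, who argue separately for each family of graphs. On the complete graph they use an auxiliary Gaussian variable, asymptotics of partition functions in three temperature regimes, a truncated second moment, and correlation estimates from \cite{DMMY}. Dense graphs require a further comparison of partition functions through a Hanson--Wright inequality. Lattices require random-cluster couplings, coarse graining and a bound on third cumulants. Our purpose is to prove the same thresholds without these tools.

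We use the minimax formulation of \cite{BMR,DMMY}. The risk of a test $\varphi:\{\pm1\}^n\to\{0,1\}$ is
\[
\Risk(\varphi):=\P_0(\varphi=1)+\sup_{\mu\in\Xi(\cC_s,A)}\P_\mu(\varphi=0).
\]
A sequence of tests is \emph{asymptotically powerful} if its risk tends to $0$. All tests are \emph{asymptotically powerless} if $\inf_\varphi\Risk(\varphi)\to1$. The argument has three parts.

\begin{enumerate}
\item[(i)] Proposition \ref{prop:main} reduces both sides of the threshold to covariances. Its lower bound replaces truncation by a fractional moment, a device that we take from Hayashi's work in information theory \cite{Hay} (see also \cite{YT}). The control of the cross terms by the GHS inequality follows \cite{DMMY}. Its upper bound is the usual analysis of a scan, as in \cite{BMR}.

\item[(ii)] For mean-field models (Theorems \ref{thm:cw} and \ref{thm:dense}), the covariances come from the conditional mean of a single spin, in the manner of Chatterjee \cite{Cha} and Chatterjee and Dey \cite{CD}. At low temperature we use the classical device of selecting a phase by a vanishing uniform field. The model stays ferromagnetic, so one proposition serves at all temperatures.

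\item[(iii)] On the lattice (Theorems \ref{thm:var} and \ref{thm:lattice}), monotonicity traps each covariance between its value in a fixed box and its value in infinite volume. Finiteness of the susceptibility is then enough, as it is in Newman's central limit theorem \cite{New}.
\end{enumerate}

Sections \ref{sec:mf} and \ref{sec:lattice} state the results and compare them with those of \cite{BMR}. Section \ref{sec:disc} describes their scope, and Section \ref{sec:proofs} contains the proofs. We use no result of \cite{BMR} or \cite{DMMY}. For the complete graph, the only results quoted are the FKG and GHS inequalities.

\subsection{Notation}
For a set $U$ of sites, $X_U=\sum_{i\in U}X_i$ and $\one_U$ is the indicator vector of $U$. The all-ones vector is $\one$, and $\bar X=n^{-1}\sum_iX_i$. Vectors are ordered coordinatewise, and ``increasing'' is meant in the weak sense. Limits are taken as $n\to\infty$, and $x\ll y$ means $x/y\to0$. Sets, fields, events and matrices may depend on $n$. An estimate that holds along every sequence of them holds uniformly, as one sees by taking a worst sequence. We use this without further comment.

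A \emph{net} of $\cC_s$ is a family $\cN$ of sets such that each member of either family differs from some member of the other in $o(s)$ sites, uniformly.

\section{Mean-Field Interactions}\label{sec:mf}

In \cite{BMR} the complexity of $\cC_s$ is measured by a minimal $\varepsilon_n$-cover, with $\varepsilon_n\to0$, for the distance $\gamma(S,T)=\sqrt2\,(1-|S\cap T|/\sqrt{|S||T|})$. Such a cover is a net: since $|S\cap T|\le\min(s,|T|)$, the relation $\gamma(S,T)\to0$ forces $|S\cap T|\sim|T|\sim s$.

Let $m$ be the largest solution of $m=\tanh(\beta m)$, so that $m=0$ exactly when $\beta\le1$. The number $N$ of candidate sets will satisfy
\begin{equation}\label{eq:range}
1\ll\log N\ll s,\qquad
s\log N\ll\begin{cases}n,&\beta\ne1,\\ \sqrt n,&\beta=1.\end{cases}
\end{equation}

\subsection{Complete Graph}
The first result is the main theorem of \cite{BMR}, on the Curie--Weiss model.

\begin{theorem}\label{thm:cw}
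Let $Q_{ij}=1/n$ for $i\ne j$, let $\beta\ge0$, and let $N$ satisfy \eqref{eq:range}.
\begin{enumerate}
\item[(i)] Suppose that $\cC_s$ has a net $\cN$ with $N$ members and that
\[
\liminf\ \tanh(A)\sqrt{s/\log N}>\sqrt2\cosh(\beta m).
\]
Then for every sufficiently small $\delta>0$, the test that rejects when
\begin{equation}\label{eq:test}
\max_{T\in\cN}\big(X_T-m|T|\big)>(1+\delta)\sqrt{2(1-m^2)\,s\log N}
\end{equation}
is asymptotically powerful.
\item[(ii)] Suppose that $\cC_s$ contains $N$ disjoint sets and that
\[
\limsup\ \tanh(A)\sqrt{s/\log N}<\sqrt2\cosh(\beta m).
\]
If $\beta\le1$, all tests are asymptotically powerless. If $\beta>1$, then $\liminf\inf_\varphi\Risk(\varphi)\ge1/2$.
\end{enumerate}
\end{theorem}

This contains all six cases of \cite[Theorem 1]{BMR}, where it is also assumed that $\log N=\Theta(\log n)$. For $\beta>1$ the test there is randomized, and the lower bound asserts only that no test is asymptotically powerful. Our value $1/2$ is exact when $sA\to\infty$: rejecting if $\bar X\ge0$ attains it, by Lemma \ref{lem:mag}(d), \eqref{eq:ld} and monotonicity in $\mu$.

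The hypothesis of (ii) is printed in \cite{BMR} with $\liminf$. Under that hypothesis our proof gives the same bounds along a subsequence, which rules out asymptotically powerful tests. Nothing more can hold, since $A$ may be large for the remaining $n$.

\subsection{Dense Random Graphs}
The proof of Theorem \ref{thm:cw} uses only that, for a constant $K$,
\begin{equation}\label{eq:mf}
0\le Q_{ij}\le K/n\qquad\text{and}\qquad
\|\Delta\|_{\rm op}\le K/\sqrt n,\quad\text{where }\Delta:=Q-n^{-1}\one\one^\top .
\end{equation}
On the complete graph $\Delta=-I/n$. We therefore also obtain \cite[Theorem 3]{BMR}.

\begin{theorem}\label{thm:dense}
Theorem \ref{thm:cw} holds for every sequence of matrices satisfying \eqref{eq:mf}. With probability tending to one, \eqref{eq:mf} is satisfied by $Q=G/(np)$ for the adjacency matrix $G$ of an Erd\H{o}s--R\'enyi graph with $p=\Theta(1)$, and by $Q=G/d_n$ for that of a uniformly random $d_n$-regular graph with $d_n=\Theta(n)$.
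\end{theorem}

\section{Nearest-Neighbor Interactions on Lattices}\label{sec:lattice}

Now index the spins by $\Lambda=[-n^{1/d},n^{1/d}]^d\cap\Z^d$, and let $Q$ be the nearest-neighbor adjacency matrix. The free boundary condition is $b=0$. For the plus boundary condition, $b_i$ is $\beta$ times the number of neighbors of $i$ outside $\Lambda$. The class $\cC_s$ consists of the cubes of side $k$ contained in $\Lambda$, so $s=k^d$.

As the box grows, the plus measures converge to a translation invariant state $\langle\cdot\rangle^+$. Its magnetization $\langle X_0\rangle^+$ vanishes for $\beta<\beta_c(d)$ and is positive for $\beta>\beta_c(d)$ \cite[Chapter 3]{FV}. As in \cite{BMR}, we allow either boundary condition when $\beta<\beta_c(d)$, and the plus condition when $\beta>\beta_c(d)$. The susceptibility is
\[
\chi:=\sum_{j\in\Z^d}\Gamma(j),\qquad
\Gamma(j):=\langle X_0X_j\rangle^+-\langle X_0\rangle^+\langle X_j\rangle^+\ge0 .
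\]
It is positive because $\Gamma(0)>0$. It is finite by \cite{ABF} for $\beta<\beta_c(d)$ and by \cite[Theorem 1.1]{DGR} for $\beta>\beta_c(d)$ and $d\ge3$; the planar case is classical \cite[Section 1.1]{DGR}. We need these results only to know that the constant in the theorems is finite and nonzero. No rate of decay is used.

\begin{theorem}\label{thm:var}
Let $s\to\infty$. If $\mu\ge0$, $\|\mu\|_\infty\to0$, and $U\subset\Lambda$ differs from a member of $\cC_s$ in $o(s)$ sites, then $\Var_\mu(X_U)=(\chi+o(1))s$.
\end{theorem}

The case where $\mu=0$ and $U$ is a cube at distance $\gg\log^2n$ from the boundary is \cite[Theorem 5]{BMR}.

\begin{theorem}\label{thm:lattice}
Suppose that $1\ll\log(n/s)\ll s$.
\begin{enumerate}
\item[(i)] If $\liminf\tanh(A)\sqrt{s/\log(n/s)}>\sqrt{2/\chi}$, a scan of $X_T-\E_0X_T$ over a subclass of $\cC_s$ is asymptotically powerful.
\item[(ii)] If $\limsup\tanh(A)\sqrt{s/\log(n/s)}<\sqrt{2/\chi}$, all tests are asymptotically powerless. With $A$ in place of $\tanh(A)$, this holds for every $s=o(n)$.
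\end{enumerate}
\end{theorem}

This is \cite[Theorem 6]{BMR}, with two differences. First, the statement there prints the constant as $\sqrt{2\chi}$, although its proof works with $\sqrt{2/\chi}$. The two differ in general (for instance $\chi>1$ when $0<\beta<\beta_c(d)$), and Theorem \ref{thm:lattice} shows that the second is correct.

Second, we relax $s\gg(\log n)^d$ to $s\gg\log(n/s)$ and make the assumption $s=o(n)$ explicit. No condition on $s$ is printed in the lower bound of \cite{BMR}, but the version with $\tanh(A)$ needs one. Indeed, take $\beta=0$, $s\sim\frac32\log n$ and $A=\log n$. The limit in (ii) is $\sqrt{3/2}<\sqrt2$, yet searching for a cube of plus spins is asymptotically powerful, because $n2^{-s}\to0$.

\section{Discussion}\label{sec:disc}

All the constants above have the form $\sqrt{2/v}$, where $v$ is the variance per site of a block within one phase. It equals $1-m^2$ in mean-field models and $\chi$ on the lattice. A weak field of strength $A$ moves the block sum by about $vsA$, against noise of size $\sqrt{vs}$, so a larger variance makes detection easier.

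We have taken $\beta$ to be known. The extensions to unknown $\beta$ in \cite[Theorems 2, 4 and 8]{BMR} are not reproved here. As in \cite{BMR}, the critical lattice model and the free boundary condition at low temperature are not covered.

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Technical Preparations}
The model \eqref{eq:model} satisfies two classical inequalities.
\begin{itemize}
\item \emph{FKG} \cite{FKG}. Increasing functions of $X$ have nonnegative covariance. Since $\partial_{\mu_i}\E_\mu F=\Cov_\mu(X_i,F)$, the mean of an increasing function $F$ increases with $\mu$.
\item \emph{GHS} \cite{GHS}. For all $i,j$, the covariance $\Cov_\mu(X_i,X_j)$ is nonincreasing in each coordinate of the total field $b+\mu$, as long as that field is nonnegative.
\end{itemize}

\begin{prop}\label{prop:main}
Consider \eqref{eq:model} with any $b\ge0$. Suppose that for a constant $v\in(0,\infty)$,
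\begin{equation}\label{eq:V}
\Var_\mu(X_U)=(v+o(1))s\quad\text{whenever }\mu\ge0,\ \|\mu\|_\infty\to0\text{ and }\min_{S\in\cC_s}|U\triangle S|=o(s).
\end{equation}
Let $1\ll\log N\ll s$, and put $a_*=\sqrt{2\log N/(vs)}$.
\begin{enumerate}
\item[(a)] Let $\cN$ be a net with $N$ members, and let $c_T=\E_0X_T+O(\sqrt s)$ for $T\in\cN$. If $\delta>0$ and $\liminf A/a_*>1+2\delta$, the test that rejects when $\max_{T\in\cN}(X_T-c_T)>(1+\delta)vsa_*$ is asymptotically powerful.
\item[(b)] Let $\tilde\cC\subset\cC_s$ have $N$ members, with $\Cov_0(X_S,X_{S'})=o(s/\log N)$ uniformly over distinct $S,S'\in\tilde\cC$. If $\limsup A/a_*<1$, then
\[
\inf_\varphi\Big\{\P_0(\varphi=1)+\max_{S\in\tilde\cC}\P_{A\one_S}(\varphi=0)\Big\}\to1 .
\]
\end{enumerate}
\end{prop}

Since $a_*\to0$, the conditions on $A$ are equivalent to the same conditions on $\tanh(A)$.

\begin{proof}
Let $\psi_U(t)=\log\E_0e^{t(X_U-\E_0X_U)}$. Then $\psi_U(0)=\psi_U'(0)=0$ and $\psi_U''(t)=\Var_{t\one_U}(X_U)$.

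(a) Put $t=(1+\delta)a_*$, and note that $vsa_*\gg\sqrt s$. By \eqref{eq:V}, $\psi_T(t)=(1+o(1))vst^2/2$ for $T\in\cN$. Hence
\[
\P_0(X_T-c_T>vst)\le\exp\big(\psi_T(t)-(1+o(1))vst^2\big)=N^{-(1+\delta)^2+o(1)},
\]
and the type I error vanishes by a union bound.

Let $\mu\in\Xi(\cC_s,A)$ have support $S$. Choose $T\in\cN$ with $|S\triangle T|=o(s)$, and put $U=S\cap T$ and $a=(1+2\delta)a_*$. The test is increasing and $\mu\ge a\one_U$, so by FKG it suffices to bound the type II error under $a\one_U$. By FKG and \eqref{eq:V},
\[
\E_{a\one_U}X_T-\E_0X_T=\int_0^a\Cov_{u\one_U}(X_U,X_T)\,du\ge\int_0^a\Var_{u\one_U}(X_U)\,du=(1+o(1))vsa .
\]
So the mean of $X_T-c_T$ exceeds the cutoff by at least $(\delta-o(1))vsa_*\gg\sqrt s$. Its variance is $O(s)$ by \eqref{eq:V}, and Chebyshev's inequality finishes the proof.

(b) Let $L_S=d\P_{A\one_S}/d\P_0$ and $L=N^{-1}\sum_{S\in\tilde\cC}L_S$. Fix $\theta\in(0,1]$ with $(1+\theta)\limsup(A/a_*)^2<1$. The function $x^\theta$ is subadditive and concave, so
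\begin{align}
\E_0L^{1+\theta}=\frac1N\sum_S\E_{A\one_S}L^\theta
&\le\frac1N\sum_S\bigg\{\E_{A\one_S}\Big(\frac{L_S}N\Big)^\theta+\Big(\frac1N\sum_{S'\ne S}\E_{A\one_S}L_{S'}\Big)^\theta\bigg\}\notag\\
&\le N^{-\theta}\max_S\E_0L_S^{1+\theta}+\max_{S\ne S'}\big(\E_0L_SL_{S'}\big)^\theta.\label{eq:frac}
\end{align}
Let $M=\max_{[0,2A]}\psi_S''$, which is at most $(v+o(1))s$ by \eqref{eq:V}. The function $Mt^2/2-\psi_S(t)$ is convex on $[0,2A]$ and vanishes at $0$. Therefore
\[
\log\E_0L_S^{1+\theta}=\psi_S((1+\theta)A)-(1+\theta)\psi_S(A)\le\frac{\theta(1+\theta)}2MA^2
\le(\theta+o(1))(1+\theta)\frac{A^2}{a_*^2}\log N .
\]
By the choice of $\theta$, the first term of \eqref{eq:frac} tends to $0$. For the second term, GHS gives
\[
\log\E_0L_SL_{S'}=\int_0^A\!\!\int_0^A\Cov_{t\one_S+u\one_{S'}}(X_S,X_{S'})\,dt\,du\le A^2\Cov_0(X_S,X_{S'})=o(1).
\]
Thus $\E_0L^{1+\theta}\le1+o(1)$, while $\E_0L=1$. The convex function $f(x)=x^{1+\theta}-1-(1+\theta)(x-1)$ is nonnegative on $[0,\infty)$ and vanishes only at $1$. Since $\E_0f(L)\to0$, we get $L\to1$ in $\P_0$-probability. For every test, the sum of errors in (b) is at least $\E_0[\varphi+(1-\varphi)L]\ge\E_0\min(1,L)\to1$.
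\end{proof}

\subsection{Proofs of the Results in Section \ref{sec:mf}}
In this subsection and the next, $b=0$ and $Q$ satisfies \eqref{eq:mf}. Put
\[
\P^h_\mu:=\P_{\mu+h\one},\qquad\text{where } h=0\text{ if }\beta\le1\text{ and } h=n^{-2/3}\text{ if }\beta>1 .
\]
This is the model \eqref{eq:model} with background field $h\one$. For $\beta>1$ the field is strong enough to select the plus phase, but too weak to change the law within it. The estimates that we need are Lemmas \ref{lem:site} and \ref{lem:mag}, proved in Section \ref{sec:lemmas}.

\begin{proof}[Proof of Theorem \ref{thm:cw}]
We first check the hypotheses of Proposition \ref{prop:main} for $\P^h$, with $v=1-m^2=\cosh^{-2}(\beta m)$. Let $\rho=\max_{i\ne j}\Cov^h_0(X_i,X_j)$. By Lemmas \ref{lem:site}(c) and \ref{lem:mag}(b), $\rho=O(1/n)$ for $\beta\ne1$ and $\rho=O(n^{-1/2})$ for $\beta=1$. So \eqref{eq:range} gives
\begin{equation}\label{eq:rho}
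s^2\rho=o(s/\log N).
\end{equation}
This is the covariance condition of Proposition \ref{prop:main}(b) for any disjoint family.

Let $\mu$ and $U$ be as in \eqref{eq:V}. Lemmas \ref{lem:site}(b) and \ref{lem:mag}(a) give $\sum_{i\in U}|\E^h_\mu X_i-m|=o(s)$. Hence the diagonal terms $1-(\E^h_\mu X_i)^2$ of $\Var^h_\mu(X_U)$ sum to $(v+o(1))s$. Each off-diagonal term lies in $[0,\rho]$ by FKG and GHS, so these sum to $o(s)$ by \eqref{eq:rho}. This proves \eqref{eq:V}. Finally, $\E^h_0X_T=m|T|+O(\sqrt s)$ for $T\in\cN$. This holds by symmetry if $\beta\le1$, and by Lemmas \ref{lem:site}(b) and \ref{lem:mag}(b) if $\beta>1$.

So Proposition \ref{prop:main} applies to $\P^h$, with $a_*=\sqrt2\cosh(\beta m)\sqrt{\log N/s}$ and with the test \eqref{eq:test}. For $\beta\le1$ we have $h=0$, and the theorem is proved.

It remains to remove $h$ when $\beta>1$. We may assume $A\le2a_*$: this is automatic in (ii), and in (i) decreasing $A$ only enlarges the alternative. Then $A\to0$ and $\|A\one_S\|_1=sA=o(\sqrt n)$.

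For (i), let $\varphi$ be the increasing test \eqref{eq:test}. By FKG, $\P_0(\varphi=1)\le\P_0^h(\varphi=1)\to0$. If $\mu\in\Xi(\cC_s,A)$ has support $S$, then since $sA\to\infty$, FKG and Lemma \ref{lem:mag}(c),(d) give
\[
\P_\mu(\varphi=0)\le\P_{A\one_S}(\varphi=0)\le\P^h_{A\one_S}(\varphi=0)+\P_{A\one_S}(\bar X<0)+o(1)\to0 .
\]
For (ii), FKG and symmetry give $\P_\mu(\bar X\ge0)\ge1/2$ for all $\mu\ge0$. By Lemma \ref{lem:mag}(c), $\P_\mu(E)\ge\frac12\P^h_\mu(E)-o(1)$ for every event $E$, when $\mu=0$ or $\mu=A\one_S$. Proposition \ref{prop:main}(b) now shows that every test has risk at least $1/2-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dense}]
Only \eqref{eq:mf} was used above, and its entrywise bound is clear in both examples. For the Erd\H{o}s--R\'enyi graph, $\Delta=(G-\E G)/(np)-I/n$. A symmetric matrix with independent centered entries bounded by $1$ has norm at most $C\sqrt n$ with probability tending to one \cite[Corollary 4.4.8]{Ver}, which gives \eqref{eq:mf}.

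For the regular graph we need $\|G-(d_n/n)\one\one^\top\|_{\rm op}\le C\sqrt n$ with probability tending to one. For degrees in $[\sqrt n,n/2]$ this follows from \cite[Theorem A]{TY}, which bounds the norm by a constant times the square root of the degree. For smaller degrees it is trivial, since the norm is at most the degree. Degrees above $n/2$ reduce to these cases by taking the complementary graph, which changes the norm by at most $1$.
\end{proof}

\subsection{Technical Lemmas for Section \ref{sec:mf}}\label{sec:lemmas}
Since $(QX)_i=\bar X+(\Delta X)_i$, the conditional mean of $X_i$ given the other spins is
\[
t_i=\tanh\big(\beta\bar X+\beta(\Delta X)_i+\mu_i\big),\qquad\text{and}\quad\|\Delta X\|_2\le K\ \text{ by \eqref{eq:mf}}.
\]
Put $\xi_i=X_i-t_i$. Any function $F$ of $X$ can be written as $F_i+X_iD_iF$, where $F_i$ and $D_iF$ do not depend on $X_i$. Conditioning on the other spins gives
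\begin{equation}\label{eq:stein}
\E_\mu[\xi_iF]=\E_\mu\big[(1-t_i^2)D_iF\big].
\end{equation}

\begin{lemma}\label{lem:site}
Let $\mu\ge0$, let $U$ be a set of sites, and put $r=(1+\beta K)\sqrt{|U|}+\sum_{i\in U}\mu_i$. Then
\begin{enumerate}
\item[(a)] $\E_\mu\big(X_U-|U|\tanh(\beta\bar X)\big)^2\le r^2$;
\item[(b)] $\sum_{i\in U}|\E_\mu X_i-m|\le r+\beta|U|\,\E_\mu|\bar X-m|$;
\item[(c)] $\Cov_\mu(X_i,\bar X)\le1/n+\beta K\Var_\mu(\bar X)$, and $\Cov_\mu(X_i,X_j)\le\beta K\Cov_\mu(X_j,\bar X)$ for $j\ne i$.
\end{enumerate}
\end{lemma}

\begin{proof}
As $\tanh$ is $1$-Lipschitz, Cauchy--Schwarz gives $\sum_{i\in U}|t_i-\tanh(\beta\bar X)|\le r-\sqrt{|U|}$. This implies (b), because $\E_\mu X_i=\E_\mu t_i$ and $m=\tanh(\beta m)$. Each $t_j$ is increasing, so $F=\sum_{j\in U}\xi_j$ has $D_iF\le1$. Summing \eqref{eq:stein} over $i\in U$ gives $\E_\mu F^2\le|U|$, and (a) follows by the triangle inequality.

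Since $Q_{ij}\le K/n$, the function $\beta K\bar X-t_i$ is increasing. For increasing $F$, \eqref{eq:stein} and FKG therefore give
\[
\Cov_\mu(X_i,F)=\E_\mu[\xi_iF]+\Cov_\mu(t_i,F)\le\max D_iF+\beta K\Cov_\mu(\bar X,F).
\]
Taking $F=\bar X$ and $F=X_j$ proves (c).
\end{proof}

\begin{lemma}\label{lem:mag}
Let $\mu\ge0$ with $\|\mu\|_1=o(n)$.
\begin{enumerate}
\item[(a)] $\bar X\to m$ in $\P^h_\mu$-probability.
\item[(b)] $\E^h_0(\bar X-m)^2$ is $O(1/n)$ if $\beta\ne1$, and $O(n^{-1/2})$ if $\beta=1$.
\item[(c)] If $\beta>1$ and $\|\mu\|_1=O(\sqrt n)$, then uniformly over events $E$,
\[
\P_\mu(E\cap\{\bar X\ge0\})=\P_\mu(\bar X\ge0)\,\P^h_\mu(E)+o(1).
\]
\item[(d)] If $\beta>1$, $|S|=s$, $A\to0$ and $sA\to\infty$, then $\P_{A\one_S}(\bar X<0)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with two simple bounds. A configuration with mean $y$ has exponent $n\beta y^2/2+o(n)$ in \eqref{eq:model}, because $|x^\top\Delta x|\le K\sqrt n$. There are $e^{nH(y)+o(n)}$ such configurations, where $H(y)$ is the entropy of a spin with mean $y$. The function $\beta y^2/2+H(y)$ is even and continuous, with derivative $\beta y-\tanh^{-1}y$, so it is maximal only at $\pm m$. As $\bar X$ takes $n+1$ equally spaced values, for each $\varepsilon>0$ there is $c>0$ with
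\begin{equation}\label{eq:ld}
\P_\mu\big(\big||\bar X|-m\big|>\varepsilon\big)\le e^{-cn}\quad\text{for large }n.
\end{equation}
Next, for $\nu\ge0$ we have $\E_\mu e^{\nu^\top X}\ge\E_0e^{\nu^\top X}\ge1$, by FKG and Jensen's inequality. Thus $d\P_{\mu+\nu}/d\P_\mu\le e^{\nu^\top X}$, and
\begin{equation}\label{eq:tilt}
\P_{\mu+\nu}(\nu^\top X\le-z)\le e^{-z}.
\end{equation}

(a) Apply \eqref{eq:ld} to $\mu+h\one$. This suffices for $\beta\le1$. For $\beta>1$, \eqref{eq:tilt} with $\nu=h\one$ also excludes the minus phase:
\begin{equation}\label{eq:plus}
\P^h_\mu(\bar X<m/2)\le e^{-cn}+e^{-hnm/2}=o(1/n).
\end{equation}

(b) Let $J=[-1,1]$ if $\beta<1$, and $J=[m/2,1]$ if $\beta>1$. The only zero of $y-\tanh(\beta y)$ in $J$ is $m$. It is a simple zero (for $\beta>1$, by strict concavity of $\tanh$ on $\mathbb R_+$). Hence $|y-m|\le C|y-\tanh(\beta y)|$ on $J$. Lemma \ref{lem:site}(a), with $U$ the set of all sites, gives
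\begin{equation}\label{eq:local}
\E_\mu\big[(\bar X-m)^2;\ \bar X\in J\big]=O(1/n)\quad\text{whenever }\|\mu\|_1=O(\sqrt n).
\end{equation}
Taking $\mu=h\one$, and using \eqref{eq:plus} if $\beta>1$, settles $\beta\ne1$.

Now let $\beta=1$ and $\mu=0$. Put $w=\Delta\one$, so that $\|w\|_1\le\sqrt n\|w\|_2\le K\sqrt n$. Since $\|\Delta X\|_2\le K$, Taylor's formula gives
\[
\sum_i\xi_i=n(\bar X-\tanh\bar X)-\frac{w^\top X}{\cosh^2\bar X}+O(1).
\]
Multiply by $F=\bar X\cosh^2\bar X$ and take expectations. The left side is $O(1)$ by \eqref{eq:stein}, because $D_iF=O(1/n)$. Also $y(y-\tanh y)\ge y^4/5$ on $[-1,1]$, and $0\le\E_0[X_i\bar X]\le1/n+K\E_0\bar X^2$ by FKG and Lemma \ref{lem:site}(c). Hence
\[
\frac n5\,\E_0\bar X^4\le\sum_iw_i\,\E_0[X_i\bar X]+O(1)\le K^2\sqrt n\,\E_0\bar X^2+O(1).
\]
So $z=\sqrt n\,\E_0\bar X^2$ satisfies $z^2/5\le K^2z+O(1)$, and $z$ is bounded.

(c) Let $\Omega=\{|\bar X-m|\le n^{-2/5}\}$. By \eqref{eq:ld}, \eqref{eq:local} and Markov's inequality, $\Omega$ and $\{\bar X\ge0\}$ differ by an event of probability $o(1)$ under both $\P_\mu$ and $\P^h_\mu$. In particular $\P^h_\mu(\Omega)\to1$, by \eqref{eq:plus}. The density $d\P^h_\mu/d\P_\mu$ is proportional to $e^{hn(\bar X-m)}$, which is $1+O(n^{-1/15})$ on $\Omega$. Thus $\P_\mu(E\mid\Omega)=\P^h_\mu(E\mid\Omega)+o(1)=\P^h_\mu(E)+o(1)$. Multiplying by $\P_\mu(\Omega)$ proves (c).

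(d) By Lemma \ref{lem:site}(a), $X_S/s-\tanh(\beta\bar X)\to0$ in $\P_{A\one_S}$-probability. So \eqref{eq:ld} and then \eqref{eq:tilt} give
\[
\P_{A\one_S}(\bar X<0)\le\P_{A\one_S}(X_S\le-ms/2)+o(1)\le e^{-Ams/2}+o(1)\to0.\qedhere
\]
\end{proof}

\subsection{Proofs of the Results in Section \ref{sec:lattice}}

\begin{proof}[Proof of Theorem \ref{thm:var}]
For a box $B$, let $\Gamma_{B,a}(i,j)$ be the covariance of $X_i$ and $X_j$ in the model on $B$ with plus boundary condition and uniform field $a$. We claim that if $0\le\mu\le a\one$ and $i,j\in B\subset\Lambda$, then
\begin{equation}\label{eq:sandwich}
0\le\Gamma_{B,a}(i,j)\le\Cov_\mu(X_i,X_j)\le\Gamma(j-i).
\end{equation}
The first inequality is FKG. The second is GHS, because the model on $B$ arises from $\P_\mu$ by increasing fields: add the plus boundary field if it is absent, raise $\mu$ to $a$ on $B$, and send $\mu$ to $+\infty$ on $\Lambda\setminus B$.

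For the same reason $\Gamma_{B,0}(i,j)$ increases to $\Gamma(j-i)$ as $B\uparrow\Z^d$. Since $\Cov_\mu(X_i,X_j)\le\Cov_0(X_i,X_j)$ by GHS, this proves the third inequality for the plus condition. For the free condition we use Griffiths' inequality, which says that $\E[X_iX_j]$ increases with the couplings and the fields when all are nonnegative \cite[Chapter 3]{FV}. It gives $\Cov_0(X_i,X_j)=\E_0[X_iX_j]\le\langle X_iX_j\rangle^+$, and the right side equals $\Gamma(j-i)$ because $\beta<\beta_c(d)$. This proves \eqref{eq:sandwich}.

Summing \eqref{eq:sandwich} gives $\Var_\mu(X_U)\le\chi|U|$ for every $U$ and every $\mu\ge0$. For the lower bound, fix $B=[-R,R]^d\cap\Z^d$ and put $a=\|\mu\|_\infty$. There are $(1-o(1))s$ sites $i$ with $i+B\subset U$. Applying \eqref{eq:sandwich} to each of these boxes gives
\[
\Var_\mu(X_U)\ge(1-o(1))\,s\sum_{j\in B}\Gamma_{B,a}(0,j).
\]
The box $B$ is fixed and $a\to0$, so the sum tends to $\sum_{j\in B}\Gamma_{B,0}(0,j)$. As $R\to\infty$, this increases to $\chi$ by monotone convergence.
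\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lattice}]
Theorem \ref{thm:var} is \eqref{eq:V} with $v=\chi$. Put $\ell=\log(n/s)$. It remains to supply the two families in Proposition \ref{prop:main}, each with $\log N\sim\ell$.

For (i), let $q=\lceil k/\ell\rceil$. Let $\cN$ consist of the cubes in $\cC_s$ whose lowest corner differs from that of $\Lambda$ by an element of $q\Z^d$. Every cube in $\cC_s$ can be moved to one in $\cN$ by less than $k/\ell$ in each coordinate, which changes at most $2ds/\ell=o(s)$ sites. So $\cN$ is a net. It has $\Theta(n/q^d)$ members and $k/\ell\le q\le k$, whence $\log|\cN|\sim\ell$.

For (ii), start with $\Theta(n/s)$ disjoint cubes. For each of them, \eqref{eq:sandwich} gives $\sum_{S'}\Cov_0(X_S,X_{S'})\le\chi s$. The terms are nonnegative, so at most $\chi\ell^2$ of them exceed $s/\ell^2$. A greedy choice therefore keeps at least a fraction $1/(1+\chi\ell^2)$ of the cubes, with all pairwise covariances at most $s/\ell^2=o(s/\ell)$. This family has $\log N\sim\ell$, as required.

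For the last assertion, note that the proof of Proposition \ref{prop:main}(b) used \eqref{eq:V} and $\log N\ll s$ only to obtain $M\le(v+o(1))s$. Here $M\le\chi s$ for all $s$ and $A$, by \eqref{eq:sandwich}.
\end{proof}

\end{document}
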